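# Laws of reallocation in linear sensory bottlenecks with correlated input regions

Claude

*Autonomous unpublished manuscript*

**Abstract** Efficient coding predicts that a sensory region used more than others will take neurons from them. This prediction is derived for independent regions, yet neighbouring digits are often stimulated together. Which predictions survive correlations? We study a noise-free linear bottleneck that retains the leading principal components of its input, and measure allocation by the weight of the retained subspace on each region. Training multiplies each region's response variance by a gain and leaves correlations fixed. We find that the only region whose use declines can nevertheless expand. However, reallocation still obeys laws: for every covariance and bottleneck width, the neurons gained score at least as high as those lost on a function $f$ of the gain, if and only if $f(x)$ is concave and $xf(x)$ is convex. For three regions with distinct gains, we determine all possible reallocations. We also prove sharp limits on how much a less used or untrained region can benefit from the training of others. None of these predictions requires the correlations to be measured.

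## Introduction

Sensory maps change with use. Repeated stimulation of a digit enlarges its cortical representation (***Jenkins et al., 1990***). The effects are not confined to single digits: synchronous stimulation produces receptive fields that span several of them (***Wang et al., 1995***), and tactile learning transfers to neighbouring fingers (***Harris et al., 2001***).

Efficient coding offers a normative account of such maps. In population models based on Fisher information, neuron density follows stimulus probability (***Ganguli and Simoncelli, 2014***). In the bottleneck model of ***Edmondson et al., 2019*** and ***Edmondson et al., 2022***, the covariance eigenvalues of the input regions compete for a fixed number of output neurons. Raising the activation of one region raises its eigenvalues, and neurons move towards it.

This argument treats the regions as independent. With correlations, a principal component can belong to several regions, and training changes both the ranking and the shape of the components. The correlations between digits are poorly quantified, so the most useful predictions would be those that do not depend on them.

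What, then, does the model predict about reallocation if only the changes in activation are known? Here, we find all predictions that take the form of a fixed score of the gain, summed over the neurons that change region. They hold at every finite width, and they all follow from one trace inequality between the principal subspaces before and after training.

## Results

Consider $n$ receptors divided into $K$ regions, with any positive semidefinite covariance $\Sigma$ of rank at least $m$. A bottleneck of width $m$ retains $m$ leading eigenvectors. If eigenvalues tie at the cut, any choice of leading eigenvectors is allowed. Let $P$ be the orthogonal projector onto their span and $\Pi_i$ the coordinate projector of region $i$. We define the allocation as

$$N_i=\operatorname{tr}(\Pi_iP),\qquad \sum_iN_i=m. \tag{1}$$

The matrix $P$ also projects onto the span of the receptive fields, so $N_i$ is unaffected by the rotations used to localize them (***Doi and Lewicki, 2014***). Whenever each receptive field lies within one region, $N_i$ counts the neurons in region $i$. Equation 1 therefore extends the eigenvalue count of ***Edmondson et al., 2022***.

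Training multiplies the response variance of region $i$ by a *gain* $r_i>0$:

$$\Sigma'=D\Sigma D,\qquad D=R^{1/2},\qquad R=\sum_i r_i\Pi_i. \tag{2}$$

Let $Q$ be the new projector and $N_i'=\operatorname{tr}(\Pi_iQ)$. The *reallocation* is $c_i=N_i'-N_i$, and the *turnover* is $L=\frac12\sum_i|c_i|$. We call $f:(0,\infty)\to\mathbb R$ a *law* if

$$\sum_i c_i\,f(r_i)\ \ge\ 0 \tag{3}$$

for every covariance, division into regions, width and set of gains.

### Correlations can reverse the direction of plasticity

Let $\rho=\lambda_m(\Sigma')/\lambda_m(\Sigma)$ be the factor by which the smallest retained eigenvalue changes. In the independent model, regions with $r_i>\rho$ cannot lose neurons, and regions with $r_i<\rho$ cannot gain any. Every nondecreasing $f$ then satisfies Equation 3.

This fails with correlations, even for the negative exponential covariance. Take one output neuron and three receptors on a line, each forming a region. Two are neighbours, with correlation 0.9 and variances 1 and 0.25. The third has variance 1.3 and is distant enough for its correlations to be negligible. The leading eigenvalue of the pair is 1.21, so the distant receptor holds the neuron.

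Now halve the variance of the first receptor and quadruple that of its neighbour. The leading eigenvalue of the pair becomes 1.43, and the pair takes the neuron. The allocation of the first receptor rises from 0 to 0.32, although it is the only one whose activation fell.

### Two curvature conditions determine every law

**Theorem 1** *For $f:(0,\infty)\to\mathbb R$, the following are equivalent:*

*(a) $f$ is a law.*

*(b) Equation 3 holds for all bottlenecks with three regions and one output neuron.*

*(c) $f(x)$ is concave and $xf(x)$ is convex.*

For smooth $f$, condition (c) is simplest on a logarithmic gain axis. With $F(u)=f(e^u)$, it reads

$$|F''|\le F'. \tag{4}$$

Thus, the slope of a law may change by at most a factor of two per doubling of the gain. For $\beta\ne0$, the function $x^\beta/\beta$ is a law exactly when $|\beta|\le1$. The two extreme powers give

$$\sum_i c_ir_i\ge0,\qquad \sum_i \frac{c_i}{r_i}\le0. \tag{5}$$

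A step function is not a law. Neurons can therefore flow downwards across any chosen level of gain, provided that enough of them move upwards elsewhere.

### All reallocation is built from two elementary moves

For three gains $s<t<u$, define two moves.

- An *inward move* gives one neuron to $t$, taken from $s$ and $u$ in the proportions $\frac{u-t}{u-s}$ and $\frac{t-s}{u-s}$. It preserves the mean gain.
- An *outward move* takes one neuron from $t$ and gives it to $s$ and $u$ in the proportions $\frac{s(u-t)}{t(u-s)}$ and $\frac{u(t-s)}{t(u-s)}$. It preserves the mean reciprocal gain.

We record a reallocation on the gain axis as the signed measure $\sum_ic_i\delta_{r_i}$.

**Theorem 2** *Every reallocation, at any width, is a finite nonnegative combination of inward and outward moves. Conversely, each move is the reallocation of a bottleneck with one output neuron.*

The moves may pass through auxiliary gains, such as $\rho$, at which their contributions cancel. Once reallocations are pooled across systems, wide bottlenecks thus produce no pattern that single-neuron bottlenecks cannot produce.

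### Exact limits on reallocation

For three regions, Equation 5 describes the individual outcomes completely.

**Theorem 3** *Fix gains $r_1<r_2<r_3$ and a width $m$. A vector $c$ with $\sum_ic_i=0$ is the reallocation for some set of receptors and some covariance if and only if it satisfies Equation 5 and $L\le m$.*

In the example above, the gains are $1/2$, $1$ and $4$. No covariance could give the least used region more than $3/7$ of the turnover. A related bound holds for any number of regions.

**Corollary** *Let $\kappa>1$. If the gain of region $j$ is at most $1/\kappa$ times every other gain, then $c_j\le L/\kappa$. If it is at least $\kappa$ times every other gain, then $c_j\ge-L/\kappa$. Neither constant can be improved.*

### Transfer to an untrained region is bounded

The laws do not restrict exchanges between regions of equal gain, such as two untrained digits. To measure this kind of transfer, we follow the allocation of a region $j$ as its own gain $t$ varies. Let $N_j(t)$ be this curve when all other gains equal 1. Let $\tilde N_j(t)$ be the curve when the other regions have any fixed gains of at least 1.

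**Theorem 4** *For every covariance and all $0<t_1<t_2$,*

$$\int_{t_1}^{t_2}\big(\tilde N_j(t)-N_j(t)\big)\,\frac{dt}{t}\ \le\ m\log2. \tag{6}$$

*For each $m$, the constant cannot be improved.*

Averaged over $k$ doublings of a region's activation, the benefit from training elsewhere is therefore at most $m/k$ neurons. This holds however strong the training or the correlations may be.

### Generalization to other resources

A resource may also be shared between components in graded amounts. Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing with $h(0)=0$, and for $\theta,\theta'>0$ set

$$N_i=\operatorname{tr}\big(\Pi_i\,h(\Sigma/\theta)\big),\qquad N_i'=\operatorname{tr}\big(\Pi_i\,h(\Sigma'/\theta')\big). \tag{7}$$

**Theorem 5** *If $\theta$ and $\theta'$ give equal totals, $\sum_iN_i=\sum_iN_i'$, then every $f$ satisfying condition (c) obeys Equation 3 for these allocations.*

For example, $h(x)=\frac12\log_2\max(1,x)$ distributes a fixed number of bits by reverse water-filling (***Cover and Thomas, 2006***).

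## Discussion

We asked which predictions about plasticity survive when input regions are correlated. The rule that neurons only move from lower to higher gains does not. It is replaced by the inequalities of Theorem 1.

### Comparison with previous approaches

The allocation in Equation 1 is a sum of rank-$m$ leverage scores (***Drineas et al., 2008***). When $\Sigma$ has rank exactly $m$, these are ordinary leverage scores, for which reducing the weight of one row cannot lower the score of another (***Cohen et al., 2015***, Lemma 5). Every nondecreasing $f$ is then valid, and we use this principle in Lemma 1. ***Cohen et al., 2017*** noted that truncated scores lack such monotonicity and turned to ridge scores instead. Theorem 1 identifies what the truncated scores do satisfy.

For arbitrary covariance and width, the closest result we know concerns the product of the $m$ largest eigenvalues of $D^t\Sigma D^t$. This product is log-convex in $t$ (***Bourin and Lee, 2015***, proof of Theorem 1.2), a fact related to the inequality of ***Araki, 1990***. Comparing slopes at $t=0$ and $t=1$ gives the single law $f=\log$. ***Liu and Cheng, 2025*** prove Araki-type inequalities that involve the leading spectral projector of one matrix. Theorem 1 compares two such projectors and finds every valid $f$.

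One might expect the valid functions to be the operator monotone functions of ***Löwner, 1934***. These are all laws, but the class is strictly larger. The function equal to $x-1$ for $x\le1$ and to $1-1/x$ for $x\ge1$ is a law, although it is not analytic.

Theorem 4 is a truncated form of the submodularity of the log-determinant. Exact submodularity extends to spectral functions whose negative derivative is operator monotone (***Audenaert et al., 2010***; ***Friedland and Gaubert, 2013***). It fails for the product of the $m$ largest eigenvalues, and Appendix 2 shows that it fails by a factor of at most $2^m$.

### Implications for plasticity experiments

Expansion of a less used region is not by itself evidence against efficient coding. A stronger test would apply three different gains to three groups of digits and compare the changes in representation with Equation 5. This test requires neither the correlations nor the bottleneck width. Because the laws are linear in $c$, they also hold for averages over animals that received the same gains.

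### Limitations and future work

We considered second-order statistics and changes that preserve correlations. Training that alters which digits are stimulated together falls outside Equation 2. Where receptive fields straddle a boundary, $N_i$ is a weight rather than a count, and its relation to cortical area is a modelling assumption.

The necessity in Theorem 1 is over all covariances, and a restricted family may obey further laws. For four or more prescribed gains, we have not determined the exact set of individual outcomes, or whether the auxiliary gains in Theorem 2 can be avoided.

## Methods

We first derive an inequality comparing the projectors $P$ and $Q$. We then convert it into the laws, and construct the bottlenecks that show necessity. The remaining proofs are in Appendices 1–3. Matrix inequalities refer to the positive semidefinite order.

Call $g:(0,\infty)\to[0,\infty)$ *admissible* if $g(x)$ is nonincreasing and $xg(x)$ is nondecreasing. Write $G=g(R)$. The matrices $G$, $R$ and $D$ are diagonal and commute.

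### A weighted trace bound

**Lemma 1** *Let $g$ be admissible and strictly positive, and let $P$ be an orthogonal projector. Suppose $H\ge0$ and $v^THv\ge v^TRv$ for all $v$ in the range of $P$. Then $\operatorname{tr}(GH)\ge\operatorname{tr}(RGP)$.*

Proof: The case $P=0$ is immediate. Otherwise, let $V$ have orthonormal columns spanning the range of $P$, and put $J=G^{-1}$. The matrices

$$P_s=J^{s/2}V(V^TJ^sV)^{-1}V^TJ^{s/2}$$

are orthogonal projectors, with $P_0=P$. From $P_1\le I$ we obtain the Gauss–Markov inequality $G\ge V(V^TJV)^{-1}V^T$. Hence

$$\operatorname{tr}(GH)\ge\operatorname{tr}\big[(V^TJV)^{-1}V^THV\big]\ge\operatorname{tr}\big[(V^TJV)^{-1}V^TRV\big]=\operatorname{tr}(RGP_1).$$

It remains to show that $\operatorname{tr}(RGP_s)$ is nondecreasing in $s$. With $A=\log J$, differentiation gives

$$\frac{dP_s}{ds}=\tfrac12\big[(I-P_s)AP_s+P_sA(I-P_s)\big].$$

Let $k_a$ and $\ell_a$ be the diagonal entries of $RG$ and $A$ at receptor $a$. Since $\sum_b(P_s)_{ab}^2=(P_s)_{aa}$,

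$$\frac{d}{ds}\operatorname{tr}(RGP_s)=\tfrac12\sum_{a,b}(P_s)_{ab}^2\,(k_a-k_b)(\ell_a-\ell_b).$$

By admissibility, $k_a$ and $\ell_a$ are both nondecreasing functions of the gain at $a$. Every term is therefore nonnegative. ∎

### Comparison of the codes before and after training

Say that an orthogonal projector $P$ *cuts $\Sigma$ at $y>0$* if it commutes with $\Sigma$, and the eigenvalues of $\Sigma$ are at least $y$ on its range and at most $y$ on its kernel.

**Lemma 2** *Suppose $P$ cuts $\Sigma$ at $y$ and $Q$ cuts $\Sigma'=D\Sigma D$ at $z$. Their ranks may differ. Then, for $\rho=z/y$ and every admissible $g$,*

$$\operatorname{tr}\big[(R-\rho I)\,g(R)\,(Q-P)\big]\ge0. \tag{8}$$

Proof: Replacing $g$ by $g+\varepsilon$ and letting $\varepsilon\to0$, we may assume $g>0$. Let $S$ be the inverse of $\Sigma$ on the range of $P$, extended by zero on its kernel. Define $S'$ in the same way from $\Sigma'$ and $Q$. Put

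$$H=D(Q-zS')D+zS.$$

On the range of $Q$, the eigenvalues of $Q-zS'$ are $1-z/\lambda$ with $\lambda\ge z$. Thus $H\ge0$.

Take $v$ in the range of $P$, and set $x=D^{-1}Sv$. Then $\Sigma'x=D\Sigma Sv=Dv$, so

$$v^TRv=x^T\Sigma'^2x,\qquad v^TSv=x^T\Sigma'x.$$

Using $\Sigma'(Q-zS')\Sigma'=Q(\Sigma'^2-z\Sigma')$, we find

$$v^T(H-R)v=x^T(I-Q)\,\Sigma'(zI-\Sigma')\,x\ \ge0,$$

because the eigenvalues of $\Sigma'$ on the kernel of $Q$ lie in $[0,z]$.

Lemma 1 now applies. Define $T=\operatorname{tr}(RGS')-\operatorname{tr}(GS)$. Then $\operatorname{tr}(GH)=\operatorname{tr}(RGQ)-zT$, and so

$$\operatorname{tr}\big[RG(Q-P)\big]\ge zT. \tag{9}$$

Next, reverse the training. The covariance $\Sigma$ arises from $\Sigma'$ through the gains $R^{-1}$. The function $\tilde g(x)=g(1/x)/x$ is admissible, with $\tilde g(R^{-1})=RG$ and $R^{-1}\tilde g(R^{-1})=G$. Applying Equation 9 to the reversed problem gives

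$$\operatorname{tr}\big[G(P-Q)\big]\ge y\big[\operatorname{tr}(GS)-\operatorname{tr}(RGS')\big]=-yT. \tag{10}$$

Multiply Equation 10 by $\rho$ and add it to Equation 9. The terms in $T$ cancel, leaving Equation 8. ∎

### From the trace inequality to the laws

**Lemma 3** *Let $X\subset(0,\infty)$ be a finite set of at least three points, with $\rho\in X$. If $f$ is concave on $X$ and $xf(x)$ is convex on $X$, there is an admissible $g$ such that*

$$f(x)=f(\rho)+(x-\rho)g(x)\qquad(x\in X). \tag{11}$$

Proof: For $x\in X\setminus\{\rho\}$, let $g_0(x)=(f(x)-f(\rho))/(x-\rho)$. Concavity makes $g_0$ nonincreasing. Also,

$$xg_0(x)=\frac{xf(x)-\rho f(\rho)}{x-\rho}-f(\rho),$$

which is nondecreasing by convexity.

For $x<x'$ in $X\setminus\{\rho\}$, we have $xg_0(x)\le x'g_0(x')\le x'g_0(x)$. This forces $g_0(x)\ge0$, and then $g_0(x')\ge0$. Finally, set

$$g(t)=\max_{x\in X\setminus\{\rho\}}g_0(x)\min(1,x/t).$$

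This is a maximum of admissible functions and is therefore admissible. The two monotonicity properties of $g_0$ show that $g=g_0$ on $X\setminus\{\rho\}$. ∎

### Bottlenecks with prescribed allocations

**Lemma 4** *Let $p$ and $p'$ be probability vectors over the regions, with*

$$\Big(\sum_ip_ir_i\Big)\Big(\sum_i p_i'/r_i\Big)\le1. \tag{12}$$

*For every $m$, some bottleneck of width $m$ has $N=mp$ and $N'=mp'$. If the inequality is strict, no ties occur at the cut.*

Proof: Choose $\rho$ between $\sum_ip_ir_i$ and $(\sum_ip_i'/r_i)^{-1}$, strictly between them if possible. Give each region two receptors, one in each of two independent groups. Set

$$\Sigma=vv^T\oplus ww^T,\qquad v_i=\sqrt{p_i},\qquad w_i=\sqrt{\rho p_i'/r_i}.$$

Before training, $|v|^2=1\ge|w|^2$. The first group supplies a leading eigenvector, with allocation $p$.

After training, $|Dw|^2=\rho\ge|Dv|^2$. The second group supplies a leading eigenvector, with allocation $p'$. For width $m$, take $m$ independent copies. ∎

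### Proofs of Theorems 1 and 2

*(c) implies (a).* The projectors $P$ and $Q$ cut at $y=\lambda_m(\Sigma)$ and $z=\lambda_m(\Sigma')$. Let $X$ contain the gains and $\rho=z/y$, adding points if needed so that it has at least three. Lemmas 2 and 3, together with $\sum_ic_i=0$, give

$$\sum_ic_if(r_i)=\operatorname{tr}\big[(R-\rho I)g(R)(Q-P)\big]\ge0. \tag{13}$$

*(a) implies (b).* This is a special case.

*(b) implies (c).* Each elementary move has the form $p'-p$, with equality in Equation 12. Lemma 4 realizes it with one neuron. For the inward and outward moves, Equation 3 becomes, respectively,

$$f(t)\ge\frac{(u-t)f(s)+(t-s)f(u)}{u-s},\qquad tf(t)\le\frac{(u-t)\,sf(s)+(t-s)\,uf(u)}{u-s}. \tag{14}$$

These inequalities, for all $s<t<u$, are condition (c). This proves Theorem 1.

Necessity does not rely on ties or singular covariances. Shifting a little mass of $p$ to the lowest gain makes Equation 12 strict. A strict violation of Equation 3 survives this shift, and then survives adding a small multiple of $I$ to $\Sigma$.

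For Theorem 2, we have already realized each move. Now fix a reallocation and take $X$ as above. By Equation 14, a function on $X$ pairs nonnegatively with all moves within $X$ exactly when it meets the hypotheses of Lemma 3. By Equation 13, every such function pairs nonnegatively with the reallocation. Farkas' lemma then places the reallocation in the cone generated by these finitely many moves. ∎

## Appendix 1

### Exact limits on reallocation

Write $c^+=\max(c,0)$ and $c^-=\max(-c,0)$, so that $\sum_ic_i^+=\sum_ic_i^-=L$.

**Proof of Theorem 3:** Equation 5 is necessary by Theorem 1, and $L\le m$ because $c_i^-\le N_i$. Conversely, since $\sum_ic_i=0$, Equation 5 is equivalent to

$$c_3(r_3-r_2)\ge c_1(r_2-r_1),\qquad c_1\Big(\frac1{r_1}-\frac1{r_2}\Big)\le c_3\Big(\frac1{r_2}-\frac1{r_3}\Big).$$

Taking negative parts in the first inequality and positive parts in the second gives

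$$\sum_ic_i^-(r_i-r_2)\le0,\qquad \sum_ic_i^+\Big(\frac1{r_i}-\frac1{r_2}\Big)\le0.$$

With $e_2=(0,1,0)$, define the probability vectors

$$p=\frac{c^-+(m-L)e_2}{m},\qquad p'=\frac{c^++(m-L)e_2}{m}.$$

They satisfy $\sum_ip_ir_i\le r_2$ and $\sum_ip_i'/r_i\le1/r_2$. Lemma 4 supplies a bottleneck with reallocation $m(p'-p)=c$. ∎

**Proof of the Corollary:** In the first case, Equation 5 gives

$$\frac{c_j}{r_j}\le\sum_{i\ne j}\frac{c_i^-}{r_i}\le\frac{L}{\kappa r_j}.$$

In the second case, it gives $-c_jr_j\le\sum_{i\ne j}c_i^+r_i\le Lr_j/\kappa$.

The outward move with $s=1$, $t=\kappa$ and $u\to\infty$ approaches the first bound. The inward move with $t=1$, $u=\kappa$ and $s\to0$ approaches the second. ∎

## Appendix 2

### Bound on transfer

Let $\Delta(M)$ denote the product of the $m$ largest eigenvalues of $M\ge0$.

**Lemma 5** *If $0\le C\le X$, $C\le Y$ and $C$ has rank at least $m$, then*

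$$\Delta(X+Y-C)\,\Delta(C)\le2^m\Delta(X)\,\Delta(Y).$$

Proof: Let $x=\lambda_m(X)$ and $y=\lambda_m(Y)$. Form $\hat X$ by raising every eigenvalue of $X$ below $x$ to $x$, and form $\hat Y$ likewise. Then

$$\det\hat X=x^{n-m}\Delta(X),\qquad\det\hat Y=y^{n-m}\Delta(Y).$$

Let $Z=(\hat X^{-1}+\hat Y^{-1})^{-1}$ be their parallel sum (***Anderson and Duffin, 1969***). It satisfies $\det(\hat X+\hat Y)\det Z=\det\hat X\det\hat Y$.

Since $C\le\hat X$ and $C\le\hat Y$, we have $C^{1/2}Z^{-1}C^{1/2}\le2I$, and hence $C\le2Z$. In addition,

$$X+Y-C\le\hat X+\hat Y,\qquad \hat X+\hat Y\ge(x+y)I,\qquad Z\ge\frac{xy}{x+y}I.$$

The function $\Delta$ is monotone, and $M\ge\tau I$ with $\tau>0$ implies $\Delta(M)\le\tau^{m-n}\det M$. Therefore

$$\Delta(X+Y-C)\,\Delta(C)\le2^m\,\frac{\det(\hat X+\hat Y)\det Z}{(xy)^{n-m}}=2^m\Delta(X)\,\Delta(Y).\qquad∎$$

**Proof of Theorem 4:** Hold the other gains fixed, and let $\Sigma_t$ be the covariance when region $j$ has gain $t$. Fix $t_0$, let $V$ contain the retained orthonormal eigenvectors of $\Sigma_{t_0}$, and put $E_t=I+(t/t_0-1)\Pi_j$. Discarding the remaining eigenvectors gives

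$$\Delta(\Sigma_t)\ge\Delta(\Sigma_{t_0})\det(V^TE_tV),$$

with equality at $t_0$. Wherever $\log\Delta(\Sigma_t)$ is differentiable, its derivative with respect to $\log t$ must therefore be $\operatorname{tr}(V^T\Pi_jV)$, the allocation of region $j$. The function is locally Lipschitz, so it is the integral of this derivative.

Let $B_i=\Sigma^{1/2}\Pi_i\Sigma^{1/2}$. The matrices $D\Sigma D$ and $\sum_ir_iB_i$ have the same eigenvalues. Set

$$C=t_1B_j+\sum_{i\ne j}B_i,\qquad X=C+\sum_{i\ne j}(r_i-1)B_i,\qquad Y=C+(t_2-t_1)B_j.$$

The integral in Equation 6 equals

$$\log\frac{\Delta(X+Y-C)}{\Delta(X)}-\log\frac{\Delta(Y)}{\Delta(C)},$$

which is at most $m\log2$ by Lemma 5.

For sharpness, take three regions of one receptor each and $m=1$. Receptor $j$ has variance 1 and is perfectly correlated with a second receptor of variance $\varepsilon$. The third is independent of both, with variance 1. Then $N_j(t)=0$ for $t<1-\varepsilon$.

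Giving the second receptor the gain $1/\varepsilon$ yields $\tilde N_j(t)=t/(1+t)$. The integral over $[\varepsilon,1-\varepsilon]$ is $\log\frac{2-\varepsilon}{1+\varepsilon}$, which tends to $\log2$. For width $m$, take $m$ independent copies. ∎

## Appendix 3

### Graded resources

**Proof of Theorem 5:** For $\tau>0$, let $P_\tau$ project onto the eigenvectors of $h(\Sigma/\theta)$ with eigenvalue above $\tau$. Define $Q_\tau$ likewise from $h(\Sigma'/\theta')$. Then

$$h(\Sigma/\theta)=\int_0^\infty P_\tau\,d\tau,\qquad h(\Sigma'/\theta')=\int_0^\infty Q_\tau\,d\tau.$$

If the set $\{x:h(x)>\tau\}$ is empty, both projectors vanish. Otherwise, it is a half-line with some endpoint $x_\tau\ge0$. If $x_\tau=0$, replace it by a positive number below all nonzero eigenvalues of $\Sigma/\theta$ and $\Sigma'/\theta'$.

Then $P_\tau$ cuts $\Sigma$ at $\theta x_\tau$, and $Q_\tau$ cuts $\Sigma'$ at $\theta'x_\tau$. The ratio $\rho=\theta'/\theta$ does not depend on $\tau$. Choose $g$ from Lemma 3 for this $\rho$ and a set $X$ containing the gains. Applying Lemma 2 for each $\tau$ and integrating gives

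$$\sum_ic_i\big(f(r_i)-f(\rho)\big)\ge0.$$

The totals are equal, so the term in $f(\rho)$ vanishes. ∎
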